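# Bounded or Divergent: A Short Proof of the Logit Dichotomy for Chain of Continuous Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2026) explain how superposition arises in a chain of continuous thought by following one quantity, the index-matching logit, along gradient flow on directed graph reachability. Their main theorem is a dichotomy. When training uses a single demonstrated path, the logit converges unless the demonstrated node has maximal in-degree from the explored set. In that exceptional case, and always under a breadth-first loss, the logit grows at least logarithmically. We give a self-contained proof of about one page. We restrict the loss to symmetric parameters before differentiating, and we treat both objectives as the negative log-probability of a target set. The velocity of the logit is then a difference of two mean in-degrees, and a single inequality settles both divergent cases. The proof recovers every quantitative claim in the formal version of the theorem, with slightly better constants.

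## 1 Introduction

In a chain of continuous thought (Coconut; Hao et al., 2024), a language model feeds its hidden state back as its next input. Such a state can hold several partial solutions at once. Zhu et al. (2025) made this precise for directed graph reachability by constructing a two-layer transformer whose thoughts are superpositions of all nodes reached so far.

Zhu et al. (2026) then studied how this mechanism is learned. In their model, an *index-matching logit* $\mu$ controls how strongly a thought attends to edges leaving the explored set. Their main result (Theorem 1, made formal in their Lemma 5 and Theorem 4) determines when $\mu$ stays bounded, and hence when competing branches keep comparable weights. Its proof runs through six lemmas and a four-part theorem. It computes every partial derivative of each of two losses, averages these over relabelings of the graph, and estimates the two divergent cases separately. Since the answer involves only a comparison of in-degrees, one may ask:

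> *Can the dichotomy be read directly from the loss, by one argument for both objectives?*

We show that it can. Each objective rewards a target set of nodes, and $\mu$ moves at a rate proportional to the mean in-degree on the target set minus the mean in-degree on the whole graph. Deriving this takes one derivative in one variable. The proof uses no lemma of Zhu et al. (2026), and its only input beyond calculus is existence and uniqueness for ordinary differential equations. Their Theorems 2 and 3, on frontier expansion and answer prediction, are separate results that we do not revisit.

### 1.1 Related works

**Superposition in continuous thought.** The model, the theorem, the scalar equation for the Coconut loss, and the function $F$ below are due to Zhu et al. (2026). We also keep their device of differentiating $e^{b\mu}$ to obtain logarithmic growth. Theirs is the only earlier proof of the theorem that we know of. Gu & Fu (2026) study the emergence of superposition for a different architecture and different losses.

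**Training dynamics of softmax models.** Dinh & Pham (2026, Theorem 3.10) analyze gradient flow on the inverse temperature of a softmax attention head. They express the derivative through conditional means and the mass outside the search frontier, a decomposition close to our (8). Their model is different, and their statement contains neither the in-degree criterion nor the growth rates considered here. The fact that gradient flow preserves the symmetries of a loss is standard. It is closely related to symmetric criticality (Palais, 1979), and Zhu et al. (2026) borrow a version of it from Huang et al. (2025).

**Exponential families.** Three classical facts guide our proof. Derivatives of a log-partition function are means and variances (Wainwright & Jordan, 2008). The score of a partially observed outcome is a conditional mean minus an unconditional mean (Dempster et al., 1977). A finite maximum likelihood estimate exists when the observed statistic is interior to the convex hull of its possible values (Barndorff-Nielsen, 1978). We prove the one-dimensional cases that we need. Our contribution is to use them to shorten the argument.

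## 2 Problem Formulation

**Basic notations.** We write $\mathbb{1}\{\cdot\}$ for an indicator and $\mathbf 1$ for the all-ones vector. Logarithms are natural. For a vector $\boldsymbol\mu=(\mu_v)_v$ and a permutation $\pi$ of its indices, $\boldsymbol\mu\circ\pi$ denotes $(\mu_{\pi(v)})_v$.

**Graph and in-degrees.** The setting is that of Zhu et al. (2026, Section 3). A directed graph has vertex set $\mathcal V$ of size $n$, edge set $\mathcal E=\{s_i\to t_i\}_{i=1}^m$, and a root $r$. Of two candidate destinations, one is unreachable from $r$. The other is the endpoint of a given shortest path $r=p_0,\dots,p_C$.

Fix a stage $0\le c<C$. Let $\mathcal N_c$ be the set of nodes at distance at most $c$ from $r$, and put

$$
K=|\mathcal N_c|,\qquad \lambda=1/\sqrt K,\qquad c_0=n-|\mathcal N_{c+1}|.
$$

The *in-degree* $d_v$ counts only the edges into $v$ whose source lies in $\mathcal N_c$. Let $d_\star=d_{p_{c+1}}$ and $d_{\max}=\max_v d_v$. From the definitions, the edge $p_c\to p_{c+1}$, and the unreachable candidate, we have

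$$
1\le d_\star\le d_{\max}\le K,\qquad c_0\ge1,\qquad d_v=0\ \text{ for } v\notin\mathcal N_{c+1}. \tag{1}
$$

**The forward pass.** The embeddings $\mathsf E(v)$ and $\mathsf E_s(v)$ together form an orthonormal family. After the first layer, the current thought is $h=\lambda\sum_{u\in\mathcal N_c}\mathsf E(u)$, and edge $i$ is stored as $h_i=\mathsf E_s(s_i)+\mathsf E(t_i)$. The second layer is a linear attention head with parameters $\boldsymbol\mu\in\mathbb R^{\mathcal V}$ and output logits

$$
\xi_v=\mathsf E(v)^\top\Big(h+\sum_{i=1}^m (h^\top Wh_i)\,h_i\Big),\qquad W=\sum_{u\in\mathcal V}\mu_u\,\mathsf E(u)\mathsf E_s(u)^\top .
$$

By orthonormality, the attention logits and output logits are

$$
h^\top Wh_i=\lambda\mu_{s_i}\mathbb 1\{s_i\in\mathcal N_c\},\qquad
\xi_v(\boldsymbol\mu)=\lambda\Big(\mathbb 1\{v\in\mathcal N_c\}+\sum_{u\in\mathcal N_c:\,u\to v}\mu_u\Big). \tag{2}
$$

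## 3 Analysis of the Thought Generation Stage

We first put the two objectives in a common form, and then state the equation of motion and the dichotomy.

**Loss functions.** For a nonempty *target set* $A\subseteq\mathcal V$, let

$$
\ell_A(\boldsymbol\mu)=\log\sum_{v\in\mathcal V}e^{\xi_v(\boldsymbol\mu)}-\log\sum_{v\in A}e^{\xi_v(\boldsymbol\mu)}.
$$

The **Coconut** loss has $A=\{p_{c+1}\}$, and the **Coconut-BFS** loss has $A=\mathcal N_{c+1}$. The training loss $\mathcal L_A$ averages this loss over all $n!$ relabelings of the vertices, each applied to the graph, the root and the target set together. Training is gradient flow with learning rate $\alpha>0$:

$$
\dot{\boldsymbol\mu}=-\alpha\nabla\mathcal L_A(\boldsymbol\mu),\qquad \boldsymbol\mu(0)=0. \tag{3}
$$

**Mean in-degrees.** For a scalar $\mu$, define

$$
w_v(\mu)=e^{\xi_v(\mu\mathbf 1)}=e^{\lambda(\mathbb 1\{v\in\mathcal N_c\}+\mu d_v)},\qquad
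Z_A=\sum_{v\in A}w_v,\qquad
F_A=\frac1{Z_A}\sum_{v\in A}d_vw_v .
$$

Thus $F_A$ is the mean in-degree of the predicted node, conditioned on that node lying in $A$. We abbreviate $Z=Z_{\mathcal V}$ and $F=F_{\mathcal V}$. Each of the $c_0$ nodes outside $\mathcal N_{c+1}$ has $w_v=1$ and $d_v=0$, so $F$ is the function of the same name in Zhu et al. (2026). For the Coconut loss, $F_A\equiv d_\star$.

**Lemma 1** (One equation for both losses). *The flow (3) has a unique solution for all $t\ge0$. It is $\boldsymbol\mu(t)=\mu(t)\mathbf 1$, where $\mu(0)=0$ and*

$$
\dot\mu=\kappa\big(F_A(\mu)-F(\mu)\big),\qquad \kappa:=\frac{\alpha}{n\sqrt K}. \tag{4}
$$

Appendix A.1 gives the proof. The dichotomy follows by comparing the two means in (4).

**Theorem 1** (Logit dichotomy of Zhu et al., 2026; informal version of Theorem 2 in Appendix A.2).

- **(i)** *With the Coconut-BFS loss, $\mu(t)\to\infty$ at least logarithmically fast.*
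- **(ii)** *With the Coconut loss and $d_\star<d_{\max}$, $\mu(t)$ has a finite limit, and the attention logits are bounded uniformly in time. With the Coconut loss and $d_\star=d_{\max}$, $\mu(t)\to\infty$ at least logarithmically fast.*

**Why the dichotomy holds.** As $\mu$ runs over the real line, the overall mean $F$ increases from $0$ to $d_{\max}$. A target value $d_\star$ strictly between these is matched at a finite $\mu$, which attracts the flow. In both remaining cases, the mean on the target set is at least the mean on $\mathcal N_{c+1}$. The nodes outside $\mathcal N_{c+1}$ pull the overall mean strictly lower, so $\mu$ keeps increasing. Their total probability $c_0/Z$ decays at most exponentially in $\mu$, which gives logarithmic growth in $t$.

**Comparison with the original proof.** The table shows what replaces each part of the argument of Zhu et al. (2026), using the numbering of their conference version.

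| Original argument | Replacement |
|---|---|
| Per-instance and averaged partial derivatives of two losses (Lemmas 3, 4, 6, 7) | One derivative of $\log Z-\log Z_A$ |
| Two separate growth estimates and an auxiliary comparison lemma (Lemma 5, Theorem 4(4), Lemma 13) | Inequality (9), integrated once |
| Monotone convergence, identification of the limit, and a local Grönwall estimate (Theorem 4(3)) | Formula (7) |
| Cauchy–Schwarz and explicit limiting probabilities (Theorem 4(2)) | A variance, and ratios of weights |

## 4 Conclusions

The behavior of the index-matching logit is determined by a comparison of two mean in-degrees. Working with these means from the start removes all coordinatewise gradient computations and shows that the two divergent regimes have the same cause. The same viewpoint bounds every attention logit by $1+\log n$ in the convergent regime (Appendix B). Like the original theorem, these results concern a fixed stage of the simplified model with linear attention and orthonormal embeddings.

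## A Missing Proofs for Section 3

We use the Picard–Lindelöf theorem in the following form: an initial value problem for a smooth vector field on $\mathbb R^k$ has a unique maximal solution, which exists for all time if the field is bounded.

### A.1 The equation of motion

*Proof of Lemma 1.* By (2), the logit of $\pi(v)$ in the instance relabeled by $\pi$ is $\xi_v(\boldsymbol\mu\circ\pi)$. Hence $\mathcal L_A(\boldsymbol\mu)=\mathbb E_\pi\,\ell_A(\boldsymbol\mu\circ\pi)$, with $\pi$ uniform. This is a smooth symmetric function of $\boldsymbol\mu$, and

$$
\mathcal L_A(\mu\mathbf 1)=\log Z(\mu)-\log Z_A(\mu).
$$

At $\mu\mathbf 1$, its $n$ partial derivatives are equal by symmetry. By the chain rule they sum to the derivative of the right side, which is $\lambda(F-F_A)$ because $w_v'=\lambda d_vw_v$. Therefore

$$
-\alpha\nabla\mathcal L_A(\mu\mathbf 1)=\kappa\big(F_A(\mu)-F(\mu)\big)\mathbf 1 .
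$$

The functions $F_A$ and $F$ are smooth with values in $[0,d_{\max}]$, so (4) has a global solution with $\mu(0)=0$. Then $\mu(t)\mathbf 1$ solves (3), and by uniqueness it is the only solution. $\square$

### A.2 The dichotomy

**Theorem 2** (Dynamics of the index-matching logit). *Let $\mu(t)$ be as in Lemma 1.*

1. **The overall mean.** *$F$ is smooth, $F'>0$, and $0<F<d_{\max}$. Its limits at $-\infty$ and $+\infty$ are $0$ and $d_{\max}$.*

2. **Convergence.** *For Coconut with $d_\star<d_{\max}$, the equation $F(\mu^\star)=d_\star$ has a unique solution, which is a locally exponentially stable equilibrium of (4). There is $\gamma>0$ such that*
$$
|\mu(t)-\mu^\star|\le e^{-\gamma t}|\mu(0)-\mu^\star|\qquad\text{for all }t\ge0 .
$$
*The trajectory is nondecreasing if $F(0)\le d_\star$ and decreasing otherwise. At all times, every attention logit has absolute value at most $\lambda|\mu^\star|$.*

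3. **Divergence.** *For Coconut with $d_\star=d_{\max}$, we have $\dot\mu>0$ and*
$$
\mu(t)\ge\frac1{\lambda d_{\max}}\log\Big(1+\frac{\alpha\lambda d_{\max}^2c_0e^{-\lambda}}{n^2\sqrt K}\,t\Big)\qquad\text{for all }t\ge0. \tag{5}
$$
*For Coconut-BFS, we have $\dot\mu>0$ and*
$$
\mu(t)\ge\frac1{\sqrt K}\log\big(1+\alpha n^{-3}e^{-2}\,t\big)\qquad\text{for all }t\ge0. \tag{6}
$$

*Proof.* **(1) The overall mean.** Draw a node $v$ with probability $w_v/Z$. The random variable $d_v$ has mean $F$ and lies in $[0,d_{\max}]$. By (1), it takes both endpoint values with positive probability. Hence $0<F<d_{\max}$, and differentiating the smooth quotient that defines $F$ gives

$$
F'=\lambda\Big(\frac1Z\sum_v d_v^2w_v-F^2\Big)=\lambda\operatorname{Var}(d_v)>0 .
$$

If $d_u<d_v$, then $w_u/w_v$ tends to $0$ as $\mu\to+\infty$ and to $\infty$ as $\mu\to-\infty$. The distribution therefore concentrates on in-degree $d_{\max}$ in the first limit and on in-degree $0$ in the second.

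**(2) Convergence.** Since $0<d_\star<d_{\max}$, part 1 gives a unique $\mu^\star$, and $\mu^\star\ge0$ exactly when $F(0)\le d_\star$. The function

$$
a(x)=\kappa\,\frac{F(x)-F(\mu^\star)}{x-\mu^\star},\qquad a(\mu^\star):=\kappa F'(\mu^\star),
$$

is continuous and positive. Equation (4) reads $\dot\mu=-a(\mu)(\mu-\mu^\star)$, so from any initial value

$$
\mu(t)-\mu^\star=\big(\mu(0)-\mu^\star\big)\exp\Big(-\int_0^ta(\mu(s))\,ds\Big). \tag{7}
$$

Thus $\mu(t)$ moves monotonically toward $\mu^\star$ and stays in every compact interval $I$ containing $\mu(0)$ and $\mu^\star$. Taking $\gamma=\min_Ia>0$ gives both the rate and the stability. For $\mu(0)=0$ we get $|\mu(t)|\le|\mu^\star|$, and (2) bounds the attention logits.

**(3) Divergence.** In both cases $F_{\mathcal N_{c+1}}\le F_A$. For Coconut-BFS this is an equality, and for Coconut we have $F_A=d_{\max}$. The nodes outside $\mathcal N_{c+1}$ have in-degree $0$ and total probability $c_0/Z$, so

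$$
F=\Big(1-\frac{c_0}Z\Big)F_{\mathcal N_{c+1}}\le\Big(1-\frac{c_0}Z\Big)F_A . \tag{8}
$$

In particular $F_A\ge F>0$, and (4) gives $\dot\mu\ge\kappa c_0F_A/Z>0$. Hence $\mu(t)\ge0$. For any $b\ge\lambda d_{\max}$ it follows that $Z\le ne^{\lambda+b\mu}$ along the trajectory, and so

$$
\frac{d}{dt}e^{b\mu}=be^{b\mu}\dot\mu\ \ge\ \frac{b\kappa c_0}{ne^{\lambda}}\,F_A(\mu). \tag{9}
$$

It remains to integrate (9) from $e^{b\mu(0)}=1$.

- For Coconut, take $b=\lambda d_{\max}$. Since $F_A=d_{\max}$, this gives (5).
- For Coconut-BFS, take $b=\lambda K=\sqrt K$, so that $b\kappa=\alpha/n$. Here $F_A(\mu)\ge F(\mu)\ge F(0)\ge d_\star/Z(0)\ge1/(ne^\lambda)$. As $c_0\ge1$ and $\lambda\le1$, the right side of (9) is at least $\alpha n^{-3}e^{-2}$. This gives (6). $\square$

**Remark 1** (Full strength). Lemma 1 and Theorem 2 contain all four parts of Theorem 4 of Zhu et al. (2026), as well as their Lemma 5, under the same hypotheses. The coefficient of $t$ in (5) is twice theirs, and the right side of (6) is twice theirs. The exponential estimate holds for every $t\ge0$, whereas they state it for large $t$.

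## B An Explicit Bound on the Attention Logits

The following supplement is not needed for the proof above. It gives a second reason for boundedness, with a bound that depends on the graph only through its number of vertices.

**Proposition B.1** (Uniform bound). *For Coconut with $d_\star<d_{\max}$, every attention logit has absolute value at most $1+\log n$ at all times.*

*Proof.* Since $p$ is a shortest path, $p_{c+1}\notin\mathcal N_c$, and so $\xi_{p_{c+1}}=\lambda\mu d_\star$. Gradient flow does not increase the loss. Hence, for every node $v$ and time $t$,

$$
\lambda\mu(t)(d_v-d_\star)\le\xi_v-\xi_{p_{c+1}}\le\mathcal L_A(\mu(t)\mathbf 1)\le\mathcal L_A(0)=\log Z(0)\le1+\log n .
$$

The integer $d_v-d_\star$ is at least $1$ at a node of maximal in-degree and at most $-1$ at the unreachable candidate. Therefore $|\lambda\mu(t)|\le1+\log n$, and (2) completes the proof. $\square$
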